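# Efficient Approximate Planning in Partially Observable Markovian Decision Problems under an Overlap Condition

Claude

*Autonomous unpublished manuscript*

We study planning in discounted partially observable Markovian decision problems (POMDPs) with $A<\infty$ actions. The *overlap* of a plan is the mass that the joint law of its first and last hidden states shares with the product of their marginals, given the observations and under the worst prior. Assume that the transition density can be evaluated and is bounded by $K$, and that the sensor can be simulated in both directions. This holds for every finite model given by tables, with $K$ the number of states. We give a Monte-Carlo planner that comes within $\varepsilon$ of every policy composed of $\ell$-step plans of overlap at least $\alpha$. For fixed $A$, $\ell$ and $\alpha$, its cost is polynomial in $K$, the horizon and $1/\varepsilon$. The degree is $O(\ell\log A/\alpha)$, which for $\alpha\le1/2$ is optimal under the randomized Exponential Time Hypothesis. Observable, mixing and list-decodable models are special cases. For finite models we also show that overlap determines, up to constant factors, the number of dimensions in which the Bayes filter remembers the distant past.

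Keywords: POMDPs, planning, filter stability, Monte-Carlo algorithms

## 1. Introduction

Dynamic programming for a POMDP meets two obstacles. The state space may be large, and the right action may depend on the whole history of observations. In fully observed problems, random sampling deals with the first obstacle. Building on the random grids of Rust [15], Szepesvári [16] gave an on-line planner for MDPs on $[0,1]^d$ with Lipschitz transition densities bounded by $K$. Its cost is polynomial in $K$, $d$, the number of actions $A$, the inverse tolerance $1/\varepsilon$ and the effective horizon $H$. The sampling methods of Kearns et al. also cover POMDPs [11], but are exponential in $H$, and [16] names POMDPs as a direction for further work.

A bound polynomial in $K$ and $H$ cannot be expected for all POMDPs. Every model with $S$ states has $K\le S$, and planning in finite POMDPs is PSPACE-hard, even approximately [14, 6]. Efficient planners are known for a few classes, each with its own argument.

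Burago et al. [6] treat deterministic sensors that leave a bounded number of candidate states. If the transitions mix, the filter forgets its prior [5], and under conditions of this kind a short window of observations suffices for control [10]. Golowich et al. [8] obtain forgetting from the sensor instead. For $\theta$-observable models with observation set $\mathcal O$ they plan in time $H(|\mathcal O|A)^{O(\log(SH/\varepsilon)/\theta^4)}$. They ask for multi-step conditions, and for conditions that allow fewer observations than states. Recently, Dobson et al. [7] gave a quasi-polynomial planner under a decodability condition.

We work with a single weak condition. Run a plan for $\ell$ steps and condition on what was observed. We ask only that the first and last hidden states are not almost perfectly dependent: on average, their joint law should share mass at least $\alpha$ with the product of its marginals. The cause may be noise in the dynamics, information from the sensor, or a shortage of candidate states, and it may vary from step to step. The condition is needed only along the policy with which the planner is compared.

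With a bounded density and the sampling access of Section 2.2, a decision then costs

$$\left(\frac{\ell KH\log_2(2A)}{\alpha\varepsilon}\right)^{O(\ell\log A/\alpha)}$$

operations. As in [16], $K$ appears in the base and not in the exponent. No smoothness is assumed, and the dimensions of the state and observation spaces do not otherwise enter. For $\theta$-observable models the exponent is $O(\log A/\theta^2)$, so for fixed $A$ and $\theta$ the quasi-polynomial bound of [8] becomes polynomial. The result also covers continuous systems that neither mix quickly nor are observable, such as arbitrary nonlinear dynamics in fixed dimension with process noise and sensor noise of comparable size.

The obvious approach, forgetting the distant past, fails here. A bit that never changes and is never observed has overlap $1/2$, and the filter remembers its prior forever. We prove instead that the filter forgets everything *except $O(1/\alpha)$ real numbers*. The belief approaches, exponentially fast, a subspace of that dimension determined by the recent actions and observations. A converse shows that overlap is also necessary for this behaviour.

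The key new step is a contraction inequality for volumes (Lemma 5.1). Several other ingredients are borrowed:

- The volume functional comes from the variational problem of Lewis [12].
- Exterior powers have been used for filters [1] and quantum trajectories [4], and conditional mixing underlies qualitative stability results such as [17].
- Drawing particles from the sensor follows [13], and redrawing all planning samples at each decision follows [16].
- The multilevel estimator is a variant of that of Beck et al. [2]. Belomestny [3] combines it with tables stored between blocks of steps.

Section 2 defines the model and the overlap. Section 3 describes the planner, and Section 4 states the results. They are proved in Section 5, and Section 6 discusses their limits.

## 2. Preliminaries

### 2.1. Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm and its operator norm. For a real- or $\mathbb R^k$-valued measure $\xi$, we write $|\xi|$ for its total variation, $\xi(f)$ for the integral of $f$, and $f\xi$ for the measure with density $f$ with respect to $\xi$. Accordingly, $|b|$ is the $\ell^1$ norm of a row vector $b$, and $|F|$ is the sum of the Euclidean norms of the columns of a matrix $F$. The largest measure below both $P$ and $P'$ is $P\wedge P'$. Logarithms are natural unless marked, and the constants in $O(\cdot)$ are absolute. All spaces are standard Borel and all maps are measurable.

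### 2.2. The Model

A POMDP has a state space $\mathcal X$, an observation space $\mathcal O$, a set $\mathcal A$ of $A\ge2$ actions, a reward function with $|r|\le1$, a discount factor $\gamma\in[0,1)$ and a known initial state $X_0=x_0$. Put $H=1/(1-\gamma)$.

At step $s\ge1$ the controller chooses $a_s$. The state $X_s$ is drawn from $p(y|X_{s-1},a_s)\mu(dy)$, where $\mu$ is a fixed probability measure. The controller then sees only $o_s\sim q(\cdot|X_s,a_s)$. The value of a policy is

$$V_\pi=\mathbb E\sum_{s\ge1}\gamma^{s-1}r(X_{s-1},a_s),$$

and $V^*=\sup_\pi V_\pi$. Deterministic history-dependent policies suffice for this supremum. We write $r_a=r(\cdot,a)$ and $(\xi p_a)(y)=\int p(y|x,a)\,\xi(dx)$.

Fix a disintegration

$$\mu(dy)\,q(do|y,a)=\nu_a(do)\,\mu_{a,o}(dy).$$

Thus $\mu_{a,o}$ is the posterior after one observation under the prior $\mu$.

**Assumption 2.1.** $p\le K$ for a known constant $K$.

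**Assumption 2.2.** Evaluating $p$ or $r$, and sampling from $\nu_a$ or $\mu_{a,o}$, each count as one operation.

Arithmetic operations, comparisons and uniform random numbers also have unit cost. For a finite model given by tables, take $\mu$ uniform and $K=|\mathcal X|$. Each operation of Assumption 2.2 then takes time polynomial in the size of the tables.

### 2.3. Overlap

An *$\ell$-step plan* is a deterministic rule that chooses $a_1,\dots,a_\ell$, each as a function of the preceding observations. Run it from $X_0\sim\beta$ and let $W=(a_1,o_1,\dots,a_\ell,o_\ell)$ be its *record*. The states and observations have the joint law

$$\beta(dx_0)\prod_{s=1}^{\ell}p(x_s|x_{s-1},a_s)\,\nu_{a_s}(do_s)\,\mu_{a_s,o_s}(dx_s).\tag{1}$$

**Definition 2.3.** Let $P_W$ be the conditional law of $(X_0,X_\ell)$ given $W$, and let $P'_W$ be the product of its marginals. The *overlap* of the plan is

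$$\inf_\beta\ \mathbb E\,|P_W\wedge P'_W|,$$

where $\beta$ ranges over finitely supported priors.

**Definition 2.4.** The class $\Pi(\alpha,\ell)$ consists of the deterministic policies with the following property: after every observation sequence whose length is a multiple of $\ell$, the next $\ell$ decisions form a plan of overlap at least $\alpha$. The POMDP is *$(\alpha,\ell)$-overlapping* if every $\ell$-step plan has overlap at least $\alpha$.

## 3. The Algorithm

Given $\alpha,\varepsilon\in(0,1]$ and an integer $\ell\ge1$, set

$$n=\frac{\ell KH\log_2(2A)}{\alpha\varepsilon},\qquad k=\left\lceil\frac{12}{\alpha}\right\rceil,\qquad N=\lceil200n^2\rceil^2,\tag{2}$$

$$m=\left\lceil\frac{240\log N}{\alpha}\right\rceil,\qquad t=(m+1)\ell,\qquad J=\left\lceil H\log\frac{8H}{\varepsilon}\right\rceil,\qquad T=Jt.$$

Note that $n\ge2$ and $12\le k\le N$. The first $T$ steps are divided into $J$ *blocks* of length $t$. The planner represents beliefs by weighted particles and rounds them at the end of each block.

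**Particles.** A *cloud* is a tuple $z\in\mathcal X^N$, and $\hat\mu_z$ is its empirical measure. Let $\lambda_a$ be the law of $(o,Z)$ when $o\sim\nu_a$ and $Z$ consists of $N$ independent draws from $\mu_{a,o}$. Define

$$\xi\hat P_{a,z}=(\xi p_a)\,\hat\mu_z .$$

We identify this measure with its vector of weights $((\xi p_a)(z_i)/N)_{i\le N}$. Under $\lambda_a$ each particle has law $\mu$. Hence

$$|\xi\hat P_{a,z}|\le K|\xi|,\qquad \mathbb E\,|\xi\hat P_{a,Z}|\le|\xi|,\tag{3}$$

with equality in the second relation when $\xi\ge0$.

**Rounding.** A *window* is a sequence of actions and clouds. For a full block $w=(a_1,z^1,\dots,a_t,z^t)$, let $M_w$ be the $N\times N$ matrix whose $i$-th row is $\delta_{z^1_i}\hat P_{a_2,z^2}\cdots\hat P_{a_t,z^t}$.

Perform $k-1$ Gram–Schmidt steps on its rows, each time taking the row farthest from the span of those already taken. Stop early if every row lies in that span. Let $e_1,e_2,\dots$ be the resulting orthogonal vectors, scaled to have maximum norm one, and let $E_w$ be their span.

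For a probability vector $b$, round each coefficient $\langle b,e_i\rangle/\|e_i\|^2\in[-1,1]$ towards zero to a multiple $c_i$ of $N^{-3}$. Let $b'$ be the positive part of $\sum_i c_ie_i$. Put $R_wb=b'/|b'|$, or the uniform vector if $b'=0$. For each $w$ the possible outputs form a list of length at most $(3N^3)^k$. Extend $R_w$ to nonnegative vectors by homogeneity, so that it preserves mass.

For a probability vector $b$ we have $|b-R_wb|\le2|b-b'|$ and $|b-b'|\le\sqrt N\operatorname{dist}(b,E_w)+k/N^2$, where the distance is Euclidean. So for all $b\ge0$,

$$|b-R_wb|\le2\sqrt N\operatorname{dist}(b,E_w)+2|b|/N.\tag{4}$$

**The internal model.** Put $\beta_0=\delta_{x_0}$ and

$$\beta_s^-=\beta_{s-1}\hat P_{a_s,Z^s},\qquad 
\beta_s=\begin{cases}R_w\beta_s^-&\text{if step $s$ completes a block $w$,}\\ \beta_s^-&\text{otherwise.}\end{cases}\tag{5}$$

The *internal model* is the fully observed $T$-step problem in which $(o_s,Z^s)$ is drawn from $\lambda_{a_s}$ and step $s$ earns

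$$\gamma^{s-1}\beta_{s-1}(r_{a_s})-\gamma^sH\,|\beta_s^--\beta_s|.\tag{6}$$

The second term, computed from the weight vectors, is a penalty for rounding. By (3), $\mathbb E|\beta_s|=1$ under every controller.

A state of this model is a triple $(s,w,\beta)$, where $w$ is the completed part of the current block. Let $Q_s(w,\beta,a)$ be the optimal action values, discounted back to time $s$. They are positively homogeneous in $\beta$ and bounded by $G|\beta|$, where $G=3H^2$.

The planner acts greedily on estimates of these values, as shown in Table 1. Steps 1–3 are specified in Section 5.3. If $\beta_s=0$ or $s\ge T$, any action may be used.

**Table 1.** The planner. Steps 1–5 are repeated for $s=0,\dots,T-1$.

> 1. Draw fresh look-ahead forests, one for the rest of the current block and one for each later block.
> 2. Working backwards through the blocks, tabulate value estimates at all rounded beliefs that can occur at the leaves.
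> 3. Estimate $Q_s(w,\beta_s/|\beta_s|,a)$ for every $a$. Execute a maximizing action $a_{s+1}$.
> 4. Receive $o_{s+1}$ from the environment. Draw $N$ independent particles $Z^{s+1}$ from $\mu_{a_{s+1},o_{s+1}}$.
> 5. Compute $\beta_{s+1}$ by (5).

## 4. Results

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold, let $\alpha,\varepsilon\in(0,1]$ and $\ell\ge1$, and define $n$ by (2). The randomized controller $\hat\pi$ of Table 1 satisfies*

$$V_{\hat\pi}\ge V_\pi-\varepsilon\qquad\text{for every }\pi\in\Pi(\alpha,\ell).$$

*After any history, a decision takes $n^{O(\ell\log A/\alpha)}$ operations in expectation. In particular, $\hat\pi$ is $\varepsilon$-optimal if the POMDP is $(\alpha,\ell)$-overlapping.*

The planner is not told which policies belong to $\Pi(\alpha,\ell)$. The next result gives ways to bound the overlap from below.

**Proposition 4.2.** *In (a) and (b) the hypotheses are required for every finitely supported prior.*

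*(a) If the conditional mutual information satisfies $I(X_0;X_\ell\mid W)\le C$, the overlap is at least $e^{-C}/2$. Under Assumption 2.1 one can always take $C=\log K$.*

*(b) Suppose $X_0$ and $X_\ell$ are independent given $W$ and a discrete random variable $\zeta$. If a list of $L$ values computed from $W$ contains $\zeta$ with probability at least $\delta$, the overlap is at least $\delta^2/L$. In a finite model one can take $\zeta=X_s$, where $s\le\ell$ is any function of $W$.*

*(c) Suppose a finite model is $\theta$-observable, $0<\theta\le1$. That is, under each action, state distributions $b,b'$ induce observation distributions at $\ell^1$ distance at least $\theta|b-b'|$. Then it is $(\theta^2/9,1)$-overlapping.*

*(d) Suppose that in a finite model any two rows of each transition matrix share mass at least $\delta$. Then it is $(\delta^2,1)$-overlapping.*

*(e) On the torus $(\mathbb R/\mathbb Z)^d$, let $X_s=\phi(X_{s-1},a_s)+\xi_s$ and $o_s=X_s+\xi_s'$. Here $\phi$ is arbitrary, and the noises are independent and uniform on cubes of sides $\delta_1,\delta_2\in(0,1]$. This model is $(\tfrac12(1+\delta_2/\delta_1)^{-d},1)$-overlapping.*

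Part (b) gives overlap $1$ for MDPs. It gives at least $1/L$ for MDPs with $L$ hidden contexts, and for the models of [6] with $L$ candidate states. It also covers active sensing. Suppose that in a finite model one action returns a list of $L$ states which, whatever the true state, contains it with probability at least $\delta$. Then every deterministic policy that uses this action in each run of $\ell$ steps belongs to $\Pi(\delta^2/L,\ell)$, however uninformative the other actions are.

In (e) we have $K=\delta_1^{-d}$, the measure $\nu_a$ is uniform, and $\mu_{a,o}$ is the law of $o-\xi'_1$. If $d$, $A$ and $\delta_2/\delta_1$ are fixed, planning is therefore polynomial in $1/\delta_1$, $H$ and $1/\varepsilon$.

The second theorem identifies what the overlap measures. For a plan $\tau$ in a finite model, let $b^\beta_W$ be the posterior of its last state under the prior $\beta$. For an integer $\kappa\ge1$ define

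$$\operatorname{err}_\kappa(\tau)=\inf_{(E_W)}\ \sup_\beta\ \mathbb E\min_{f\in E_W}|b_W^\beta-f|.$$

The infimum is over all assignments of a subspace $E_W\subseteq\mathbb R^{\mathcal X}$ of dimension at most $\kappa$ to each record. The subspaces may not depend on the prior. Ordinary filter stability corresponds to $\kappa=1$.

**Theorem 4.3.** *Consider a finite POMDP with $S$ states.*

*(i) If $\tau$ consists of the first $j\ell$ steps of a policy in $\Pi(\alpha,\ell)$, then*
$$\operatorname{err}_{\lfloor12/\alpha\rfloor}(\tau)\le S^{3/2}e^{-\alpha j/40}.$$

*(ii) Conversely, every plan $\tau$ with $\operatorname{err}_\kappa(\tau)<1/2$ has overlap at least $1/(32\kappa)$.*

Finally, the exponent in Theorem 4.1 has the right order. The randomized Exponential Time Hypothesis (cf. [9]) states that, for some $c_0>0$, no bounded-error algorithm decides 3-SAT on $v$ variables in time $O(2^{c_0v})$.

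**Theorem 4.4.** *Under this hypothesis there is an absolute constant $c>0$ with the following property. Fix $A\ge2$, $\ell\ge1$ and a rational $\alpha\in(0,1/2]$. No randomized planner, given $\varepsilon$ and the rational tables of an $(\alpha,\ell)$-overlapping POMDP with $A$ actions, is always $\varepsilon$-optimal with expected time per decision at most $n^{c\ell\log A/\alpha}$ times a polynomial in the input length. Here $n$ is given by (2) with $K=|\mathcal X|$.*¹

The proof of Theorem 4.1 has three steps. First, we follow $k$ unnormalized filters at once and show that the volume they span shrinks geometrically under every policy in $\Pi(\alpha,\ell)$. Hence $M_w$ is close to a matrix of rank $k-1$. Second, we show that the internal model hardly overrates any controller, and hardly underrates the members of $\Pi(\alpha,\ell)$. Third, we solve the internal model. Blocks have logarithmic length, so one multilevel forest of polynomial size serves all beliefs at the start of a block, and only polynomially many rounded beliefs can occur at its leaves.

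¹ The two cost models are compatible. Once its parameters are set, the planner needs only rational arithmetic on rational tables. Each cached value is a linear combination of earlier ones plus a constant, with coefficients formed from polynomially long fractions. A common denominator therefore has length polynomial in the operation count and the input length.

## 5. Proof

### 5.1. Contraction of Volumes

For an $\mathbb R^k$-valued measure $F$, or a matrix $F$ with $k$ rows, define

$$\Phi(F)=\inf\{|BF|:\ B\in\mathbb R^{k\times k},\ \det B=1\}.$$

The first lemma rests on a dichotomy. If a random unit vector concentrates on a few directions, a volume-preserving map shortens it. If it is spread out, overlap forces nearly orthogonal vectors to be averaged together, and averaging shortens it.

**Lemma 5.1.** *Let $(X,Y)$ have law $P$, and let $P'$ be the product of its marginals. Let $u=u(X)$ be a unit vector in $\mathbb R^k$, and put $v=\mathbb E[u\mid Y]$. There is a matrix $B$, a measurable function of $\mathbb E\,uu^\top$, with $\det B=1$, $\|B\|\le2$ and*

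$$\mathbb E\|Bv\|\le1-\frac{|P\wedge P'|}{20}+\frac{3}{10k}.$$

*Proof.* Let $\Sigma=\mathbb E\,uu^\top$. Let $\Lambda$ be the orthogonal projection onto the eigenspaces of $\Sigma$ with eigenvalues above $3/k$, and let $j$ be its rank. Put

$$b=\mathbb E\|\Lambda u\|^2,\qquad c=\mathbb E\|u-v\|^2=1-\mathbb E\|v\|^2.$$

Both numbers lie in $[0,1]$, and $j/k\le b/3$. Take

$$B=\big(2^{j/k}(\mathrm{Id}-\Lambda/2)\big)^{1/2}.$$

Then $\det B=1$ and $\|B\|\le2$.

Write $\|x\|_\circ^2=\|x\|^2-\|\Lambda x\|^2/2$. This is a Euclidean norm, and $\|x\|_\circ^2\ge\|x\|^2/2$. Since $v$ is a conditional expectation of $u$,

$$\mathbb E\|v\|_\circ^2=\mathbb E\|u\|_\circ^2-\mathbb E\|u-v\|_\circ^2\le1-\frac{b+c}2 .$$

Thus $\mathbb E\|Bv\|^2\le2^{b/3}e^{-(b+c)/2}\le e^{-(b+c)/4}$. As $b+c\le2$, it follows that

$$\mathbb E\|Bv\|\le e^{-(b+c)/8}\le1-\frac{b+c}{10}.\tag{7}$$

It remains to bound $b+c$ from below. With $u'=u-\Lambda u$ we have the identity

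$$1=\|\Lambda u\|^2+\langle u',u-v\rangle+\langle u',v\rangle .$$

Apply $x\le\frac14+x^2$ to the last two terms. For every pair of values of $X$ and $Y$ this gives

$$\tfrac12\le\|\Lambda u\|^2+\|u-v\|^2+\langle u',v\rangle^2 .$$

Integrate against $P\wedge P'$, bounding this measure by $P$ in the first two terms and by $P'$ in the third. Under $P'$ the vectors $u'$ and $v$ are independent. Moreover, $\mathbb E\,u'u'^\top$ has norm at most $3/k$, and $\|v\|\le1$. Therefore

$$\tfrac12|P\wedge P'|\le b+c+3/k.$$

Together with (7), this proves the lemma. ∎

We now apply the lemma to a plan. Draw $(o_s,Z^s)$ from $\lambda_{a_s}$, as in the internal model, and write $\mu_s=\mu_{a_s,o_s}$ and $\hat\mu_s=\hat\mu_{Z^s}$. Starting from a finitely supported $\mathbb R^k$-valued measure $F_0=\hat F_0=F$, define the exact filter and the particle filter by

$$g_s=F_{s-1}p_{a_s},\quad F_s=g_s\mu_s,\qquad\quad \hat g_s=\hat F_{s-1}p_{a_s},\quad\hat F_s=\hat g_s\hat\mu_s .$$

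**Lemma 5.2.** *If the actions follow an $\ell$-step plan of overlap at least $\alpha$, then*

$$\mathbb E\,\Phi(F_\ell)\le\Big(1-\frac\alpha{40}\Big)\Phi(F),\qquad \mathbb E\,\Phi(\hat F_\ell)\le\Big(1-\frac\alpha{80}\Big)\Phi(F).$$

*Proof.* Both filters commute with multiplication by a $k\times k$ matrix, and $\Phi$ is invariant under matrices of determinant one. It therefore suffices to prove the bounds with $|F|$ in place of $\Phi(F)$. By homogeneity we may assume $F=u\beta$, where $\beta$ is a probability measure and $\|u\|\equiv1$.

Let $f_\ell$ be defined like $g_\ell$, but starting from $\beta$. Then $\|g_\ell\|\le f_\ell$. Under the true law (1), the pair $(W,X_\ell)$ has density $f_\ell$ relative to the following law: draw $W$ as in the internal model, then draw $X_\ell$ from $\mu_\ell$. Also, the true conditional expectation of $u(X_0)$ given $(W,X_\ell)$ is $g_\ell(X_\ell)/f_\ell(X_\ell)$.

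Apply Lemma 5.1 to $P_W$ to obtain $B_W$, taking the identity on records of likelihood zero. Averaging over $W$ and changing measure, we get

$$\mathbb E\int\|B_Wg_\ell\|\,d\mu_\ell\le1-\frac\alpha{20}+\frac3{10k}\le1-\frac\alpha{40}.\tag{8}$$

This proves the first bound.

For the second, let $\epsilon_s=\mathbb E\int\|\hat g_s-g_s\|\,d\mu_s$. Both functions are determined before $o_s$ is drawn, so $\mu_s$ may be replaced by $\mu$ in this definition. We have $\epsilon_1=0$ and

$$\hat g_{s+1}-g_{s+1}=\big((\hat g_s-g_s)\mu_s\big)p_{a_{s+1}}+\big(\hat g_s(\hat\mu_s-\mu_s)\big)p_{a_{s+1}}.$$

The first term contributes at most $\epsilon_s$ to $\epsilon_{s+1}$. For the second, condition on everything up to and including $o_s$, which fixes $a_{s+1}$. At each point, the term is then the centred average of $N$ independent vectors of norm at most $K^2|\hat F_{s-1}|$. By (3), it contributes at most $K^2/\sqrt N$. Hence $\epsilon_\ell\le\ell K^2/\sqrt N\le\alpha/200$.

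Neither $B_W$ nor $\hat g_\ell$ depends on the last cloud. So by (8),

$$\mathbb E|B_W\hat F_\ell|=\mathbb E\int\|B_W\hat g_\ell\|\,d\mu_\ell\le1-\frac\alpha{40}+2\epsilon_\ell\le1-\frac{\alpha}{80}.\qquad∎$$

The next lemma passes from $k$ fixed initial conditions to all initial conditions at once.

**Lemma 5.3.** *Let $M$ be a random $D\times D$ matrix with $D\ge k\ge4$. Suppose that $\mathbb E\,\Phi(FM)\le\vartheta|F|$ for every $F\in\mathbb R^{k\times D}$. Let $E$ be the span produced from $M$ by the Gram–Schmidt procedure of Section 3, and let $d(M)$ be the largest Euclidean distance from a row of $M$ to $E$. Then $\mathbb E\,d(M)\le\vartheta D$.*

*Proof.* Let $\Gamma$ be the geometric mean of the $k$ largest singular values of $M$. Continue the procedure for a $k$-th step. The successive residual lengths are nonincreasing, and the last equals $d(M)$. Their product is the volume spanned by $k$ rows of $M$, which is at most $\Gamma^k$. Thus $d(M)\le\Gamma$.

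For any matrix $F'$ with $k$ rows, $|F'|$ is at least the sum of its singular values. The arithmetic–geometric mean inequality then gives

$$\Phi(F')\ge k\det(F'F'^\top)^{1/2k}.$$

Let the columns of $L\in\mathbb R^{D\times k}$ be the leading left singular vectors of $M$. Discarding the other terms in the spectral decomposition of $MM^\top$, we obtain

$$\Phi(FM)\ge k\,\Gamma\,|\det(FL)|^{1/k}.$$

Now let $F$ have independent standard normal entries, independent of $M$. Given $M$, the matrix $FL$ is again standard normal. Its absolute determinant is therefore a product of $k$ chi variables, each with at least one degree of freedom. By Jensen's inequality,

$$\mathbb E\big[|\det(FL)|^{1/k}\,\big|\,M\big]\ge\exp(\mathbb E\log\chi_1)=0.529\ldots>\tfrac12 .$$

Since $\mathbb E|F|\le D\sqrt k$, we conclude that $\mathbb E\,\Gamma\le2\vartheta D/\sqrt k\le\vartheta D$. ∎

### 5.2. Comparing the Internal Model with the POMDP

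A *controller* chooses actions, possibly at random, from the past actions, observations and clouds. It can be run in the internal model. It can also be run in the POMDP, with clouds drawn as in Step 4 of Table 1. Let $V^T_\pi$ be its expected return in the POMDP over the first $T$ steps. Let $\operatorname{Int}(\pi)$ be the expected sum of (6) in the internal model, and let $\operatorname{Pen}(\pi)\ge0$ be the expected sum of the penalties in (6).

**Lemma 5.4.** *For every controller $\pi$,*

$$\operatorname{Int}(\pi)-\frac{\varepsilon}{50}\le V_\pi^T\le\operatorname{Int}(\pi)+2\operatorname{Pen}(\pi)+\frac\varepsilon{50}.$$

*Proof.* For a signed measure $\xi$ put

$$\|\xi\|_*=\max_{a'}\Big(|\xi(r_{a'})|+H\int|\xi p_{a'}|\,d\mu\Big).$$

Fix a probability measure $\beta$, an action $a$ and an observation $o$. Let $\xi=(\beta p_a)(\hat\mu_Z-\mu_{a,o})$, with $Z$ drawn from $\mu_{a,o}$. For each $a'$, the expression in parentheses has mean at most $2HK^2/\sqrt N$, by the variance bound for averages. Replacing one particle changes it by at most $4HK/N$. By the bounded differences inequality, its deviation from the mean is sub-Gaussian with variance parameter $4H^2K^2/N$. Taking the maximum over $A$ actions gives

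$$\mathbb E\|\xi\|_*\le\frac{2HK^2(1+\sqrt{2\log A})}{\sqrt N}\le\frac{\varepsilon}{50H}.\tag{9}$$

Let $\varphi_s(x)$ be the return of $\pi$ in the POMDP from time $s$ to time $T$, when it continues from its current history and the hidden state is $x$. This is defined for every history. We have $\varphi_T=0$, $|\varphi_s|\le H$ and $\varphi_0(x_0)=V_\pi^T$. For $s<T$, the function $\varphi_s$ is a mixture of functions of the form $r_{a'}+\gamma\int p(y|\cdot,a')\psi(y)\mu(dy)$ with $|\psi|\le H$. Hence

$$|\xi(\varphi_s)|\le\|\xi\|_*$$

for every $\xi$ and every history. In particular, it does not matter that $\varphi_s$ depends on the clouds.

By the form of the transition law in (1), and with expectations taken in the internal model,

$$\mathbb E\,\beta_{s-1}(\varphi_{s-1})=\mathbb E\Big[\beta_{s-1}(r_{a_s})+\gamma\big((\beta_{s-1}p_{a_s})\mu_{a_s,o_s}\big)(\varphi_s)\Big].$$

Replace the measure in the last term first by $\beta_s^-$ and then by $\beta_s$. By (9) and $\mathbb E|\beta_{s-1}|=1$, the right-hand side changes by at most

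$$\frac{\gamma\varepsilon}{50H}+\gamma H\,\mathbb E|\beta_s^--\beta_s|.$$

Multiply by $\gamma^{s-1}$ and sum over $s\le T$. The sum telescopes to

$$\big|V_\pi^T-\operatorname{Int}(\pi)-\operatorname{Pen}(\pi)\big|\le\operatorname{Pen}(\pi)+\varepsilon/50,$$

which is the claim. ∎

**Lemma 5.5.** *If $\pi\in\Pi(\alpha,\ell)$, then $\operatorname{Pen}(\pi)\le\varepsilon/100$.*

*Proof.* Consider the block $w$ formed by steps $s+1,\dots,s+t$, and condition on the history through step $s+1$. Regard a matrix $F\in\mathbb R^{k\times N}$ as a vector measure on the cloud $Z^{s+1}$. Its total variation is at most $|F|$. The particle filter carries it to the measure with weights $FM_w$. Repeated particles in the last cloud have equal columns, so $\Phi$ takes the same value on this measure and on the matrix.

By (3), the next $\ell-1$ steps do not increase $\Phi$ in expectation. The rest of the block consists of $m$ plans of overlap at least $\alpha$. Applying Lemma 5.2 conditionally $m$ times gives

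$$\mathbb E\,\Phi(FM_w)\le e^{-\alpha m/80}|F|\le N^{-3}|F|.$$

By Lemma 5.3, the conditional expectation of $d(M_w)$ is at most $N^{-2}$.

Since $\beta_{s+t}^-=\beta_{s+1}M_w$, its distance from $E_w$ is at most $|\beta_{s+1}|\,d(M_w)$. Using (4) and removing the conditioning, we get $\mathbb E|\beta^-_{s+t}-\beta_{s+t}|\le4/N$. Therefore $\operatorname{Pen}(\pi)\le4H^2/N\le\varepsilon/100$. ∎

### 5.3. Solving the Internal Model

We first give the version of the multilevel estimator [2, 3] that we need. Consider a random tree in which a child $\omega'$ can be sampled for every node $\omega$ and action $a$. Values $v$ are given at some depth between $1$ and $t$. At smaller depths they are defined by

$$v(\omega)=\max_a u(\omega,a),\qquad u(\omega,a)=c(\omega,a)+\mathbb E[v(\omega')\mid\omega,a].$$

**Lemma 5.6.** *Suppose $|v|\le C$ at all nodes. Let $0<\eta\le C$ and $0<\delta\le1/2$. There is an estimator that approximates all values $u(\mathrm{root},a)$ within $\eta$ with probability at least $1-\delta$. It evaluates $c$ and the terminal values on a random forest of size $A^{O(t)}(C/\eta)^5\log(1/\delta)$, with $O(A)$ further operations per node. The forest is drawn without reference to $c$ or the terminal values.*

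*Proof.* Put $\hat v_{-1}=0$. For $L\ge0$, put $\hat v_L=v$ at terminal nodes. At other nodes put $\hat v_L(\omega)=\max_a\hat u_L(\omega,a)$, where

$$\hat u_L(\omega,a)=c(\omega,a)+\sum_{i=0}^L\frac1{16^{L-i}}\sum_{h=1}^{16^{L-i}}\big[\hat v_i(\omega'_{ih})-\hat v_{i-1}(\omega'_{ih})\big].$$

The $\omega'_{ih}$ are independent children, and all recursive calls use fresh randomness.

Let $C_j=C(7\sqrt A)^j$. We claim that with $j$ steps remaining, $\hat v_L$ has root-mean-square error at most $C_j2^{-L}$. This is clear if $j=0$ or $L=-1$. Otherwise, the expectations in the sum telescope, so $\hat u_L$ has bias at most $C_{j-1}2^{-L}$. The bracket at level $i$ has $L^2$ norm at most $3C_{j-1}2^{-i}$. The standard deviation of $\hat u_L$ is thus at most

$$\sum_{i=0}^L4^{-(L-i)}\,3C_{j-1}2^{-i}\le6C_{j-1}2^{-L}.$$

Hence $\max_a|\hat u_L-u|$ has $L^2$ norm at most $7\sqrt A\,C_{j-1}2^{-L}$, which proves the claim.

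A second induction bounds the number of calls by $(5A)^j32^L$, because

$$1+2A\sum_{i=0}^L16^{L-i}(5A)^{j-1}32^i\le(5A)^j32^L.$$

Take the least $L$ with $2^L\ge2C_t/\eta$. By Chebyshev's inequality, one run fails with probability at most $1/4$. By Hoeffding's inequality, the coordinatewise median of $\lceil8\log(1/\delta)\rceil$ runs fails with probability at most $\delta$. ∎

**Lemma 5.7.** *For any state $(s,w,\beta)$ of the internal model with $s<T$ and $|\beta|=1$, one can compute estimates $\hat Q(a)$ with*

$$\mathbb E\max_a|\hat Q(a)-Q_s(w,\beta,a)|\le\frac{\varepsilon}{4H}$$

*in $n^{O(\ell\log A/\alpha)}$ expected operations.*

*Proof.* Set $\eta=\varepsilon/(4H(J+1))$ and $\delta=\eta/(2GJA^T)$. Functions of probability measures are extended to nonnegative measures by homogeneity.

*One block.* Let $s'$ be the first multiple of $t$ above $s$. For a function $U$ bounded by $G$ on probability measures, let $Q^U$ be the optimal action values when the internal model stops at $s'$ with terminal value $U(\beta_{s'})$. Then $Q_s=Q^{V}$, where $V=\max_aQ_{s'}(\emptyset,\cdot,a)$, or $V=0$ if $s'=T$.

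We express $Q^U$ on a tree that does not depend on $\beta$. Its nodes are the windows $\omega=(a_1,z^1,\dots,a_j,z^j)$ of future steps, $0\le j\le s'-s$. Define

$$\beta_\omega=\beta\hat P_{a_1,z^1}\cdots\hat P_{a_j,z^j},\qquad\rho(\omega)=|\hat\mu_{z^1}\hat P_{a_2,z^2}\cdots\hat P_{a_j,z^j}|,$$

with $\rho(\emptyset)=1$. Since $\beta\hat P_{a_1,z^1}\le K\hat\mu_{z^1}$, we have $|\beta_\omega|\le K\rho(\omega)$ at every depth.

Draw the child $(\omega,a,z)$ with density $\rho(\omega,a,z)/\rho(\omega)$ relative to $\lambda_a$. By (3), this is a probability density bounded by $K$. Rejection sampling therefore needs $K$ trials on average. At depth $j$ put $c(\omega,a)=\gamma^j\beta_\omega(r_a)/\rho(\omega)$. At terminal nodes put

$$v(\omega)=\frac{\gamma^{s'-s}}{\rho(\omega)}\Big(U(R_{w\omega}\beta_\omega)-H|\beta_\omega-R_{w\omega}\beta_\omega|\Big),$$

where $w\omega$ is the completed block.

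The products $\rho v$ satisfy the dynamic programming recursion of the stopped internal model. Windows with $\rho=0$ have $\beta_\omega=0$ and contribute nothing to it. Hence $u(\mathrm{root},a)=Q^U(a)$, and $|v|\le(3H+G)K\le2GK$ at all nodes. Let $\hat Q$ be the estimate of Lemma 5.6, clipped to $[-G,G]$. Its forest depends on neither $\beta$ nor $U$.

*The cache.* Draw independent forests for the current block and for all later blocks. In the last block use $U=0$. In any other block let $U(\beta')=\max_a\hat Q(a)$, where $\hat Q$ is computed at the state $(s',\emptyset,\beta')$ with the forest of the next block. Once the later forests are drawn, $U$ is a fixed bounded function, so Lemma 5.6 applies conditionally on them.

Whatever $\beta$ is, a forest evaluates $U$ at no more than $(3N^3)^k$ probability measures per leaf, and these can be listed in advance. We tabulate the values backwards from the last block. Each entry requires one pass through one forest, with look-ups in the table already computed.

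We have $t=O((\ell/\alpha)\log n)$ and $k=O(1/\alpha)$. The quantities $N$, $J$, $GK/\eta$ and $\log(1/\delta)$ are $n^{O(1)}$. So the forests, the tables and the total expected work all have size $n^{O(\ell\log A/\alpha)}$.

*The error.* For $i\ge1$ let $D_i$ be the supremum of

$$\mathbb E\big(\max_a|\hat Q(a)-Q_s(w,\beta,a)|-i\eta\big)_+$$

over states of unit mass in the $i$-th block from the end. Put $D_0=0$.

Consider a state whose block is followed by $i$ others. On probability measures let $\psi=(|U-V|-i\eta)_+$. At each fixed argument, $\mathbb E\psi\le D_i$. A difference of maxima is at most the largest difference, and a maximum of nonnegative terms is at most their sum. Backward induction within the block therefore gives

$$\max_a|Q^U(a)-Q^V(a)|\le i\eta+\sum_{a_{s+1},\dots,a_{s'}}\int\psi(\beta_{s'})\,d\lambda_{a_{s+1}}\cdots d\lambda_{a_{s'}} .$$

For each action sequence $|\beta_{s'}|$ integrates to one. By Fubini's theorem, the sum has expectation at most $A^tD_i$.

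The estimator adds at most $\eta$ to the error, except on an event of probability at most $\delta$. On that event clipping bounds the error by $2G$. Thus

$$D_{i+1}\le A^tD_i+2G\delta,$$

and so $D_i\le2G\delta JA^T=\eta$ for all $i\le J$. The expected error is at most $(J+1)\eta=\varepsilon/(4H)$. ∎

*Proof of Theorem 4.1.* The cost bound follows from Lemma 5.7, since Steps 4 and 5 take $n^{O(1)}$ operations.

The forests are redrawn at each decision. Given the state, the chosen action therefore has expected $Q_s$-value within $\varepsilon|\beta_s|/(2H)$ of the maximum. Sum these losses with discounting in the internal model, and use $\mathbb E|\beta_s|=1$. This gives $\operatorname{Int}(\hat\pi)\ge\operatorname{Int}(\pi)-\varepsilon/2$ for every controller $\pi$.

For $\pi\in\Pi(\alpha,\ell)$, Lemmas 5.4 and 5.5 now yield

$$V^T_{\hat\pi}\ge\operatorname{Int}(\pi)-\frac\varepsilon2-\frac\varepsilon{50}\ge V_\pi^T-\frac\varepsilon2-\frac{3\varepsilon}{50}.$$

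Truncation at $T$ changes each of the two values by at most $\gamma^TH\le\varepsilon/8$. The total loss is less than $\varepsilon$. ∎

### 5.4. The Memory of the Filter

*Proof of Theorem 4.3.* (i) Let $k=\lceil12/\alpha\rceil$, so that $k-1\le\lfloor12/\alpha\rfloor$. If $S<k$, take $E_W=\mathbb R^{\mathcal X}$.

Otherwise, draw the observations from the measures $\nu_{a_s}$. Let $M$ be the $S\times S$ matrix of the exact filter, so that $F_{j\ell}=FM$. It depends only on the record. Lemma 5.2, applied $j$ times, and Lemma 5.3 give $\mathbb E\,d(M)\le Se^{-\alpha j/40}$.

Let $E_W$ be the span in Lemma 5.3. For every prior $\beta$, the vector $\beta M$ is within $\sqrt S\,d(M)$ of $E_W$ in $\ell^1$. By (1), $\beta M$ is the posterior $b_W^\beta$ multiplied by the likelihood ratio of the record. Changing back to the true law proves (i).

(ii) Choose subspaces $E_W$ with expected error at most $1/2$ for every prior. Fix a prior and a record $W$ of positive probability. By Auerbach's lemma, $E_W$ has a basis of $\ell^1$-unit vectors whose coordinate functionals have norm one. Let $h(y)$ be twice the sum of the absolute values of these basis vectors at $y$. Then $|h|\le2\kappa$, and every $f\in E_W$ with $|f|\le2$ satisfies $f\le h$.

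Let $b_x$ be the law of the last state given $X_0=x$ and $W$, and let $d_x\le1$ be its $\ell^1$ distance from $E_W$. A nearest point has norm at most $2$, so $|b_x\wedge h|\ge1-d_x$.

Let $\bar\beta$ and $\bar b$ be the marginals of $P_W$. The measure $\bar\beta(x)(b_x\wedge h)(y)$ lies below $P_W$. Delete from it those $y$ with $h(y)>8\kappa\bar b(y)$. They have $\bar b$-measure at most $1/4$, so at most this much mass is lost. What remains lies below both $P_W$ and $8\kappa P'_W$. Hence

$$|P_W\wedge P'_W|\ge\frac1{8\kappa}\Big(\frac34-\sum_x\bar\beta(x)d_x\Big).$$

Applying the error bound to the priors $\delta_x$ shows that the sum has expectation at most $1/2$. This proves (ii). ∎

### 5.5. Bounding the Overlap

*Proof of Proposition 4.2.* (a) Use the inequality $|P\wedge P'|\ge\frac12e^{-\mathrm{KL}(P\|P')}$ [18, Lemma 2.6], and then Jensen's inequality in $W$. For the second statement, the chain rule and data processing give

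$$I(X_0;X_\ell\mid W)\le I(X_0;X_\ell,W)\le I(X_0;X_1)\le\log K.$$

(b) Write $P_W=\sum_zp_z\,P_z\otimes\tilde P_z$, where $p_z=\mathbb P(\zeta=z\mid W)$. Both $P_W$ and $P_W'$ dominate $\sum_zp_z^2\,P_z\otimes\tilde P_z$. Hence

$$\mathbb E|P_W\wedge P'_W|\ge\mathbb E\sum_zp_z^2.\tag{10}$$

Restrict the sum to the list and apply the Cauchy–Schwarz and Jensen inequalities to obtain $\delta^2/L$. By (1), the hidden states form a Markov chain given $W$, which justifies the choice $\zeta=X_s$.

(c) Write $vq$ for the image of a signed vector $v$ under the sensor. Suppose, without loss of generality, that the entries of $v$ sum to $\sigma\ge0$. Removing mass $\sigma$ from the positive part of $v$ leaves a multiple of a difference of two distributions. So $|vq|\ge\theta(|v|-\sigma)-\sigma$. Since also $|vq|\ge\sigma$, we get $|vq|\ge\theta|v|/3$.

Take $v(y)=\pm\mathbb P(X_1=y)$ with independent random signs. Averaging over the signs gives

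$$\frac\theta3\le\mathbb E\Big(\sum_y\mathbb P(X_1=y\mid o_1)^2\Big)^{1/2}.$$

Now square, apply Jensen's inequality, and use (10) with $\zeta=X_1$.

(d) Let $x,y,o$ denote values of $X_0,X_1,o_1$, and let $P$ denote their law. The measure

$$\Theta(x,y,o)=\beta(x)\min\{P(y|x),P(y)\}\,q(o|y,a)$$

has mass at least $\delta$, by concavity of the minimum. Let $\Theta(x,o)$ be its marginal, and put $c(x,o)=\Theta(x,o)/(\beta(x)P(o))$. Then $c\le\min\{1,P(o|x)/P(o)\}$. Therefore $c\,\Theta$ lies below both $P(x,y,o)$ and $P(x|o)P(y,o)$. By Cauchy–Schwarz, its mass is

$$\sum_{x,o}\frac{\Theta(x,o)^2}{\beta(x)P(o)}\ge\delta^2.$$

(e) Let $h$ denote differential entropy on the torus. Adding independent noise does not decrease it, so $h(o_1)\ge h(X_1)$. Hence

$$I(X_0;X_1\mid o_1)=I(X_0;X_1)-I(X_0;o_1)\le h(\xi_1+\xi_1')-h(\xi_1)\le d\log\Big(1+\frac{\delta_2}{\delta_1}\Big).$$

Apply (a). ∎

### 5.6. Optimality of the Exponent

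The reduction hides a random clause in the state, as in [14, 8].

*Proof of Theorem 4.4.* Take a 3-CNF formula with $v$ variables and $L=O(v^3)$ clauses. Let $b=\lfloor\log_2A\rfloor$, and split the variables into $j=\lceil v/b\rceil$ groups of size at most $b$. Fix a surjection from $\mathcal A$ onto $\{0,1\}^b$, so that an action assigns values to one group.

There is only one observation. The states are $x_0$, an absorbing state $\dagger$, and the pairs $(C,i)$, where $C$ is a clause and $0\le i\le j$. The transitions are as follows.

- From $x_0$ the state moves to $(C,0)$ for a uniformly random clause $C$.
- From $(C,i)$ with $i<j$, it moves to $\dagger$ if the action's assignment to group $i+1$ satisfies $C$. Otherwise it moves to $(C,i+1)$.
- From $(C,j)$ it moves to $\dagger$.

In addition, each transition is redirected to $\dagger$ with probability $\delta=2\alpha/(\ell+2\alpha)$. The reward is $-1$ at the states $(C,j)$ and zero elsewhere. Take $H=j+2$.

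From any state, $\ell$ steps lead to $\dagger$ with probability at least $1-(1+2\alpha/\ell)^{-\ell}\ge2\alpha/(1+2\alpha)\ge\alpha$. Both $P_W$ and $P_W'$ thus dominate $\alpha\,\beta\otimes\delta_\dagger$, so the model is $(\alpha,\ell)$-overlapping.

The actions $a_2,\dots,a_{j+1}$ spell an assignment. Its expected return is zero if it satisfies the formula. Otherwise the expected return is at most $-g$, where

$$g=\frac{(\gamma(1-\delta))^{j+1}}{L}\ge\frac{e^{-1-2\alpha(j+1)/\ell}}{L}.$$

Put $\varepsilon=g/10$. If the formula is satisfiable, an $\varepsilon$-optimal planner spells a satisfying assignment with probability at least $9/10$. We can therefore decide satisfiability by running $j+1$ decisions and checking the result.

The input has length polynomial in $v$, and $n\le\operatorname{poly}(v)\,e^{2\alpha(j+1)/\ell}$. The expected running time is thus at most

$$\operatorname{poly}(v)\,A^{2c(j+1)}\le\operatorname{poly}(v)\,2^{4cv},$$

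where the polynomials depend on the fixed parameters. Stopping after ten times this bound leaves success probability at least $4/5$. For $c=c_0/5$ this contradicts the hypothesis. ∎

## 6. Conclusions and Further Work

Random-grid planning extends to partial observations whenever a good policy keeps the overlap away from zero. Under Assumptions 2.1 and 2.2, the density bound and the horizon enter polynomially, while the degree is set by $\ell\log A/\alpha$. Mixing, observability and a small number of candidate states help for a common reason: each limits the number of dimensions in which the filter retains the distant past.

The results have several limits. The cost is polynomial only for fixed $A$, $\ell$ and $\alpha$. For fully observed problems with many actions, the bound of [16] is better. The constants are far too large for direct use. As in [15, 16], $K$ may itself grow exponentially with the dimension, and for a complicated sensor it may be hard to sample from $\mu_{a,o}$. Theorem 4.4 is a worst-case statement about the whole class, so structured models can be easy even when their overlap is small.

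Two questions seem natural next. The first is whether the factor $S^{3/2}$ in Theorem 4.3 can be removed, which would give a characterization independent of the size of the state space. The second is whether the overlap of a finite model can be approximated efficiently. The planner does not need this quantity in order to run, but a lower bound on it for all plans would certify that the planner is near-optimal among all policies.
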